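\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{restated}{Theorem 1}

\title{\LARGE \bf
A Short Proof of Asymptotic Feasibility for\\
Constrained Differentiable Policy Learning
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Primal--dual training through a differentiable simulator lets a safety level be prescribed directly, but its feasibility guarantee depends on the dual variable staying bounded. Tan et al.\ proved boundedness and asymptotic feasibility for this scheme by combining a second-order descent estimate with an analysis of the multiplier's excursions above a threshold. We give a much shorter proof of their theorem. We look only at the steps where the sum of the multiplier and the constraint violation reaches a new maximum. If the multiplier were unbounded, one application of the mean value theorem at these steps would produce a stationary point of the constraint that is not strictly feasible, which the hypotheses exclude. The proof needs no Hessian bound, multiplier threshold, return time, or case distinction. It also shows that timescale separation can be relaxed to a bounded ratio of step sizes.
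\end{abstract}

\section{INTRODUCTION}

Differentiable simulation supplies exact gradients of rollout costs with respect to policy parameters \cite{xu}, so that safe policy learning can be treated as a nonconvex program with first-order information. Tan et al.\ \cite{tan} take this route for quadrotor obstacle avoidance. They express safety as one scalar constraint and run gradient descent--ascent on the Lagrangian. Their Theorem~1 says that, if the constraint gradient stays away from zero on and near the infeasible region, then the multiplier is bounded and the constraint is met to any tolerance at arbitrarily late iterations.

Nearly all the work lies in the first assertion. The multiplier increases at every infeasible iterate, however large it already is, so there is no one-step bound for it alone. The proof in \cite{tan} therefore follows each excursion of the multiplier above a threshold, estimates how long the policy takes to become feasible, and adds up the dual increments over that time.

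We avoid excursions by tracking the multiplier \emph{plus} the constraint violation. This sum can increase only at a step that ends outside the feasible set and makes almost no progress on the constraint. When the multiplier is large, however, the primal update is essentially gradient descent on the constraint, and it makes almost no progress only near a stationary point.

This note contributes:
\begin{itemize}
    \item A short, self-contained proof of the full statement of \cite[Theorem~1]{tan}, using only compactness and the mean value theorem.
    \item Two relaxations that need no change to the proof: the constraint may be merely $C^1$, and the two step sizes may be of the same order.
    \item As a supplement, a sharp bound on the limiting size of the multiplier.
\end{itemize}

\section{RELATED WORKS}

\subsection{Feasibility of Primal--Dual Policy Optimization}

Multi-timescale Lagrangian methods for constrained Markov decision processes are usually analyzed by stochastic approximation \cite{borkar,tessler}. Tessler et al.\ \cite{tessler} obtain feasibility when every local minimum of the constraint is feasible, with stability of the iterates as an assumption. The closest work is \cite{tan}, where boundedness of the multiplier is a conclusion; we know of no other proof of that theorem. From \cite{tan} we retain the opening estimate, which shows that the primal steps vanish, and the insight that a large multiplier makes the primal step reduce the constraint. Our argument replaces their descent estimate and their excursion analysis.

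\subsection{Bounds on Lagrange Multipliers}

For convex programs, it is standard to bound the multipliers and deduce a bound on the constraint violation \cite{nedic}, for instance through a quadratic Lyapunov function of the multipliers \cite{yu}. For nonconvex constraints, Zhu and Li \cite{zhu} control the multipliers of a smoothed augmented Lagrangian method at selected iterates under a local regularity condition. The scheme studied here has no convexity, augmentation, or dual truncation.

Two of our ingredients are classical. Dividing by a diverging multiplier and passing to a limit is the device used in penalty proofs of the Fritz John conditions \cite{mcshane,bertsekas}, and the link between constraint qualifications and bounded multipliers is due to Gauvin \cite{gauvin}. The positive part of the constraint is the exact penalty term of Eremin and Zangwill (see \cite{burke}). Our contribution is the choice of iterations at which to take the limit. No result from these works is needed in the proofs.

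\section{PROBLEM STATEMENT}

\subsection{Problem Formulation}

\paragraph{Objective and Constraint}
Let $\theta\in\mathbb R^p$ be the policy parameters, $J$ the task cost, $C$ the safety cost, and $\alpha$ the safety level. The problem is
\begin{equation}
\min_\theta\;J(\theta)\qquad\text{s.t.}\qquad
\tilde C(\theta):=C(\theta)-\alpha\le0 .
\end{equation}
In \cite{tan}, $C$ is a log-mean-exp of clearance costs along a rollout, and the analysis takes $J$ to be $C^1$ and $C$ to be $C^2$. We assume throughout only that $J$ and $C$ are $C^1$ on a neighborhood of a compact convex set $\Theta\subset\mathbb R^p$. Their particular form plays no role.

\paragraph{Primal--Dual Optimization}
Write $[x]_+=\max\{x,0\}$. Given $\theta_0$, $\lambda_0\ge0$, and positive step sizes $\eta_k^\theta,\eta_k^\lambda$, the iteration is
\begin{align}
\theta_{k+1}&=\theta_k-\eta_k^\theta\bigl(\nabla J(\theta_k)+\lambda_k\nabla C(\theta_k)\bigr),
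\label{eq:primal}\\
\lambda_{k+1}&=\bigl[\lambda_k+\eta_k^\lambda g_k\bigr]_+,
\qquad g_k:=\tilde C(\theta_k).
\label{eq:dual}
\end{align}
As in the theorem of \cite{tan}, the updates are deterministic.

\section{PRIMAL DUAL UPDATES AT RECORD STEPS}

\subsection{Multiplier Plus Violation}

Define
\begin{equation}
V_k=\lambda_k+[g_k]_+ ,
\label{eq:V}
\end{equation}
and call $k$ a \emph{record step} if $V_{k+1}>\max_{j\le k}V_j$. The dual update raises the first term of $V_k$ by at most $\eta_k^\lambda$ times the second. Hence a record can be set only if the primal update fails to remove the small fraction $\eta_k^\lambda$ of the current violation.

\subsection{Feasibility Convergence}

\begin{theorem}[Tan et al.\ \cite{tan}]
\label{thm:main}
Let $(\theta_k,\lambda_k)$ follow \eqref{eq:primal}--\eqref{eq:dual}, with $\theta_k\in\Theta$ for all $k$ and
\begin{gather}
\sum_{k=0}^\infty\eta_k^\theta=\sum_{k=0}^\infty\eta_k^\lambda=\infty,
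\label{eq:sum}\\
\eta_k^\lambda/\eta_k^\theta\to0,
\label{eq:ratio}\\
\eta_k^\theta\Bigl(1+\sum_{j<k}\eta_j^\lambda\Bigr)\to0 .
\label{eq:small}
\end{gather}
Suppose that for some $\delta,\nu>0$ and all $\theta\in\Theta$,
\begin{equation}
\tilde C(\theta)\ge-\delta\;\Longrightarrow\;\|\nabla C(\theta)\|\ge\nu .
\label{eq:reg}
\end{equation}
Then there is a finite $\Lambda_0$ with $\lambda_k\in[0,\Lambda_0]$ for all $k$. Moreover, for every $\varepsilon>0$ and every $n$, some $k\ge n$ satisfies $C(\theta_k)\le\alpha+\varepsilon$.
\end{theorem}

\begin{proof}[Proof sketch]
If $\lambda_k$ is unbounded, there are record steps along which $\lambda_k\to\infty$ and $\theta_k\to\theta^*$. At these steps $g_{k+1}>0$, so $\tilde C(\theta^*)\ge0$. Also $g_k-g_{k+1}$ is at most a constant times $\eta_k^\lambda$. Dividing by $\eta_k^\theta\lambda_k$ gives $\nabla C(\theta^*)=0$ in the limit, contrary to \eqref{eq:reg}. Feasibility follows because a persistent violation would drive $\lambda_k$ to infinity. The Appendix gives every detail.
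\end{proof}

\subsection{Size of the Multiplier}

Let $B_J=\max_\Theta\|\nabla J\|$. The statement in \cite{tan} leaves $\Lambda_0$ unspecified, and its proof establishes $\sup_k\lambda_k<\infty$, as Theorem~\ref{thm:main} does. That proof also uses the symbol $\Lambda_0$ for an arbitrary threshold above $2B_J/\nu$. Such a threshold need not bound every iterate: with $J$ constant and $\tilde C\equiv-2\delta$, the hypotheses hold for any $\lambda_0$. It does bound all late iterates, as the next result shows. This result is not used in proving Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:size}
Under the hypotheses of Theorem~\ref{thm:main}, $\limsup_k\lambda_k\le B_J/\nu$, and equality can occur.
\end{proposition}

\section{COMPARISON WITH THE ORIGINAL PROOF}

\subsection{Steps Removed}

To bound the multiplier, \cite{tan} expands $C$ to second order and absorbs the remainder, obtaining a descent rate valid above a multiplier threshold and beyond a cutoff index. It then introduces a second cutoff and distinguishes three ranges of the residual at the start of an excursion. In the infeasible range it shows that the time of return to feasibility is finite, bounds the sum of the primal step sizes up to that time, and converts this into a bound on dual growth. None of these steps appears in our proof, which examines the single update from $k$ to $k+1$ and takes one limit. The margin $\delta$ and the value of $\nu$ are never used.

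\subsection{Hypotheses Relaxed}

Our proof uses no second derivative. It also uses \eqref{eq:ratio} only through $\sup_k\eta_k^\lambda/\eta_k^\theta<\infty$, so Theorem~\ref{thm:main} holds under that weaker condition. For example, it covers the single-timescale choice $\eta_k^\theta=\eta_k^\lambda=(k+1)^{-r}$ with $1/2<r\le1$.

\section{CONCLUSIONS}

We gave a short proof of the feasibility theorem of Tan et al.\ by passing to a limit along the steps where the multiplier plus the violation sets a record. The proof applies to any $C^1$ objective and constraint satisfying the hypotheses, and it does not require separated timescales. As in \cite{tan}, the feasibility guarantee is $\liminf_kC(\theta_k)\le\alpha$. Convergence of the whole sequence and sampled gradients are outside the theorem and are not treated here.

\appendix
\section{Convergence Analysis}

\subsection{Notation}

Recall that $g_k=\tilde C(\theta_k)$ and $V_k=\lambda_k+[g_k]_+$. Let $M$ be a common bound for $|\tilde C|$, $\|\nabla J\|$, and $\|\nabla C\|$ on $\Theta$. Condition \eqref{eq:small} gives $\eta_k^\theta\to0$. Since $\eta_k^\lambda/\eta_k^\theta$ is bounded, $\eta_k^\lambda\to0$ as well.

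\subsection{Proof of the Main Theorem}

In this notation the theorem reads as follows.

\begin{restated}
If $\theta_k\in\Theta$ for all $k$ and \eqref{eq:sum}--\eqref{eq:reg} hold, then $\sup_k\lambda_k<\infty$ and $\liminf_kg_k\le0$.
\end{restated}

\begin{proof}
Since $\lambda_k\ge0$, the dual update gives
\begin{equation}
\lambda_{k+1}\le\lambda_k+\eta_k^\lambda[g_k]_+ .
\label{eq:inc}
\end{equation}
Thus $\lambda_k\le\lambda_0+M\sum_{j<k}\eta_j^\lambda$, and by \eqref{eq:small},
\begin{equation}
\|\theta_{k+1}-\theta_k\|\le M\eta_k^\theta(1+\lambda_k)\to0 .
\label{eq:steps}
\end{equation}

Suppose that $\lambda_k$ is unbounded. Then so is $V_k$, so there are infinitely many record steps, and $V_{k+1}\to\infty$ along them. By \eqref{eq:inc}, $\lambda_k\ge V_{k+1}-M(1+\eta_k^\lambda)$. As $\Theta$ is compact, we may therefore restrict $k$ to a subsequence on which
\[
V_{k+1}>V_k,\qquad\lambda_k\to\infty,\qquad\theta_k\to\theta^*\in\Theta ,
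\]
and on which $\lambda_k>0$ and $\eta_k^\lambda\le1$. Combining $V_{k+1}>V_k$ with \eqref{eq:inc} gives $[g_{k+1}]_+>(1-\eta_k^\lambda)[g_k]_+\ge0$, and hence
\begin{equation}
g_{k+1}>0,\qquad g_k-g_{k+1}<M\eta_k^\lambda .
\label{eq:record}
\end{equation}
The first inequality and \eqref{eq:steps} show that $\tilde C(\theta^*)\ge0$. By the mean value theorem, $g_k-g_{k+1}=\nabla C(\xi_k)^\top(\theta_k-\theta_{k+1})$ for some $\xi_k$ on the segment from $\theta_k$ to $\theta_{k+1}$. So the second inequality, divided by $\eta_k^\theta\lambda_k$, reads
\begin{equation}
\nabla C(\xi_k)^\top\Bigl(\nabla C(\theta_k)+\frac{\nabla J(\theta_k)}{\lambda_k}\Bigr)
<\frac{M}{\lambda_k}\,\frac{\eta_k^\lambda}{\eta_k^\theta}.
\label{eq:limit}
\end{equation}
By \eqref{eq:steps}, $\xi_k\to\theta^*$. The left side of \eqref{eq:limit} therefore tends to $\|\nabla C(\theta^*)\|^2$, while the right side tends to $0$. Thus $\nabla C(\theta^*)=0$, contradicting \eqref{eq:reg}. Hence $\Lambda_0:=\sup_k\lambda_k$ is finite.

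Finally, if $g_k>\varepsilon>0$ for all $k\ge n$, then \eqref{eq:dual} and \eqref{eq:sum} give $\lambda_N\ge\varepsilon\sum_{k=n}^{N-1}\eta_k^\lambda\to\infty$, which we have just excluded.
\end{proof}

\subsection{Proof of the Supplementary Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
Let $L=\limsup_k\lambda_k$, which is finite by Theorem~\ref{thm:main}. We may assume $L>0$. Fix $\ell\in(0,L)$ and $\tau>0$ with $\tau(M+\delta)<\ell$, and set
\[
w_k=[g_k+\delta]_+\le M+\delta,\qquad W_k=\lambda_k+\tau w_k .
\]
We claim that infinitely many $k$ satisfy
\begin{equation}
W_{k+1}>\ell,\qquad W_{k+1}>W_k-\delta\eta_k^\lambda .
\label{eq:near}
\end{equation}
Otherwise there is an $n$ such that, for $k\ge n$, $W_{k+1}>\ell$ implies $W_k\ge W_{k+1}+\delta\eta_k^\lambda>\ell$. There are arbitrarily large $N$ with $W_N\ge\lambda_N>\ell$. Backward induction from such an $N$ gives $W_n\ge\delta\sum_{k=n}^{N-1}\eta_k^\lambda$, contradicting \eqref{eq:sum}.

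Restrict $k$ to a subsequence satisfying \eqref{eq:near} on which $(\theta_k,\lambda_k)\to(\theta^*,\lambda^*)$. By \eqref{eq:inc} and \eqref{eq:near},
\[
\lambda^*\ge\ell-\tau(M+\delta)>0 .
\]
For large $k$ in this subsequence the projection in \eqref{eq:dual} is therefore inactive, and $\lambda_{k+1}-\lambda_k=\eta_k^\lambda g_k\le\eta_k^\lambda(w_k-\delta)$. Together with \eqref{eq:near}, this gives $w_{k+1}>(1-\eta_k^\lambda/\tau)w_k\ge0$ for large $k$, and hence
\[
g_{k+1}>-\delta,\qquad g_k-g_{k+1}<(M+\delta)\eta_k^\lambda/\tau .
\]
The first inequality, with \eqref{eq:steps} and \eqref{eq:reg}, yields $\|\nabla C(\theta^*)\|\ge\nu$. Divide the second by $\eta_k^\theta$, apply the mean value theorem as before, and use \eqref{eq:ratio}. In the limit,
\[
\nabla C(\theta^*)^\top\bigl(\nabla J(\theta^*)+\lambda^*\nabla C(\theta^*)\bigr)\le0 .
\]
By Cauchy--Schwarz, $\lambda^*\le B_J/\nu$, so $\ell-\tau(M+\delta)\le B_J/\nu$. Letting $\tau\downarrow0$ and then $\ell\uparrow L$ proves the bound.

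For equality, take $\Theta=[-1,1]$, $J(\theta)=-\theta$, and $\tilde C(\theta)=\nu\theta$. Then $B_J=1$, and $(\theta_0,\lambda_0)=(0,1/\nu)$ is a fixed point of \eqref{eq:primal}--\eqref{eq:dual}.
\end{proof}

\end{document}
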